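\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mech}{\mathcal{M}}
\newcommand{\Cov}{\mathtt{Cov}}
\newcommand{\Opt}{\mathtt{Opt}}
\newcommand{\PoA}{\mathtt{PoA}}
\newcommand{\E}{\mathbb{E}}

\title{Parallel Review Contests:\\ How Much Coverage Can a Larger Budget Buy?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A blockchain treasury pays members of its community to review proposals, and wants as many proposals as possible to receive a review. Reviewers have private time costs and a common time limit, and each proposal pays its own reviewers from its own budget. Birmpas, Kovalchuk, Lazos and Oliynykov showed that proportional rewards, given twice the budget of the optimum, have a pure Price of Anarchy of $3$ for this objective. They asked whether other payments do better.

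We show that the best possible value is exactly $2$, in the worst case over time limits, among all deterministic mechanisms that always have a pure equilibrium. The same holds for every budget factor $k\in(1,2]$. For larger budgets we give simple sharing rules, in which the pay depends only on a proposal's number of reviews. They guarantee $5/3$ for $k>3$, $8/5$ for $k>5$, and $e/(e-1)$ in the limit, and they are optimal among sharing rules for all $1<k\le7$. As the time limit grows, we determine the optimal guarantee of sharing rules for every $k>1$. Finally, no finite budget attains $e/(e-1)$ with a deterministic mechanism that is symmetric and always has a pure equilibrium, or whose improvement dynamics always converge.
\end{abstract}

\section{Introduction}

Before the users of a blockchain vote on which projects to fund, somebody has to read the proposals. In Cardano's Project Catalyst this work was given to pseudonymous members of the community, who chose what to review and were paid afterwards. The organizer of such a process cannot assign tasks and does not learn what a review costs its author. Its only instrument is the rule that turns submitted reviews into payments.

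Birmpas et al.~\cite{BKLO} modelled this as a set of parallel contests and analyzed the mechanism that divides each proposal's budget proportionally among its reviewers. One of their objectives is \emph{coverage}, the number of proposals with at least one review. The benchmark is a planner who knows all costs and buys reviews at cost. With the planner's budget, an equilibrium can be worse by a factor equal to the number of reviewers. With twice that budget, the worst-case factor is exactly $3$. They left open whether a different payment scheme has better guarantees.

We answer this question for coverage, and then ask what larger budgets can buy. Extra money lets a mechanism pay for a second or third review of the same proposal. Such a review adds no coverage itself, but it lowers the pay of the first reviewer, who may then move to a proposal that nobody else can handle. Private costs interfere with this in two ways. A small reward attracts nobody whose cost is high, and a small difference in rewards does not move a reviewer from an easy proposal to a hard one. Our results measure both effects.

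\subsection{Contributions}

As in the coverage setting of~\cite{BKLO}, an agent either reviews a proposal or does not, and all guarantees concern pure Nash equilibria. Each proposal may pay its own reviewers $k>1$ times the budget $\beta$ that the optimum has for it. Unless we say otherwise, mechanisms are deterministic and the Price of Anarchy (PoA) is the worst case over the time limit $T$. Let
\[
S_h=\sum_{t=1}^{h}\frac1{t!}\qquad\text{and}\qquad \rho_h=1+\frac1{S_h}.
\]
The sequence $\rho_1,\rho_2,\ldots=2,\frac53,\frac85,\frac{65}{41},\ldots$ decreases to $\frac e{e-1}\approx1.582$.

\begin{itemize}
\item In Section~\ref{sec:sharing} we study \emph{sharing rules}, where the pay for a review depends only on the number of reviews of that proposal. We give a rule with PoA at most
\[
U(k)=1+\min_{a\in\mathbb Z,\ 1\le a<k}\ \frac1a\left\lceil\frac a{e-1}\right\rceil ,
\]
and show that no sharing rule does better when $k\le7$. For every $k>1$, we also show that the best PoA of a sharing rule tends, as $T/\beta\to\infty$, to exactly
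\[
\sigma(k)=\min_{h\in\mathbb Z,\ 1\le h<k}\ \max\left\{\rho_h,\ 1+\frac hk\right\}.
\]

\item In Section~\ref{sec:general} payments may depend on the whole profile, including the names of agents and proposals. Every mechanism that always has a pure equilibrium has PoA at least $2$ if $k\le2$, and at least $3/2$ for any $k$. As $U(2)=2$, \emph{the factor $3$ of~\cite{BKLO} can be improved to $2$ and no further}. If the mechanism is also symmetric, or if its improvement dynamics always converge, its PoA is at least $\rho_{\lceil k\rceil-1}>\frac e{e-1}$.

\item In Section~\ref{sec:lottery} we show that the lower bound of $2$ needs determinism. On instances without ties in the costs, a publicly drawn priority order covers a $1-1/e$ fraction of the optimum in expectation, for any $k>1$.
\end{itemize}

Table~\ref{tab} lists the worst-case bounds. For example, when $k>12$, paying each reviewer in the ratio $12:5:3:2:1$ for proposals with one to five reviews, and nothing beyond that, comes within $0.1\%$ of the best guarantee of any symmetric or convergent mechanism with any budget.

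\begin{table}[ht]
\centering
\begin{tabular}{llcccc}
\toprule
&&&\multicolumn{3}{c}{Lower bound}\\
\cmidrule(l){4-6}
$k$ & Pay ratio & $U(k)$ & sharing rules & symmetric or convergent & all\\
\midrule
$(1,2]$ & $1:0$ & $2$ & $2$ & $2$ & $2$\\
$(2,3]$ & $1:0$ & $2$ & $2$ & $5/3$ & $3/2$\\
$(3,4]$ & $3:1:0$ & $5/3$ & $5/3$ & $8/5$ & $3/2$\\
$(4,5]$ & $3:1:0$ & $5/3$ & $5/3$ & $65/41$ & $3/2$\\
$(5,7]$ & $5:2:1:0$ & $8/5$ & $8/5$ & $>e/(e-1)$ & $3/2$\\
$(7,12]$ & $5:2:1:0$ & $8/5$ & $\sigma(k)$ & $>e/(e-1)$ & $3/2$\\
$>12$ & $12:5:3:2:1:0$ & $\le19/12$ & $\sigma(k)$ & $>e/(e-1)$ & $3/2$\\
\bottomrule
\end{tabular}
\caption{Coverage PoA of deterministic mechanisms that always have a pure equilibrium.}\label{tab}
\end{table}

Our sharing rules use a feature particular to the model of~\cite{BKLO}: the cost of a review is also the time it takes. An agent who leaves a profitable review unwritten must be almost out of time. Switching to her assignment in the optimum would therefore raise her total cost by less than $\beta$, however many reviews are involved. If all rewards are integer multiples of a unit larger than $\beta$, this difference cannot outweigh any gain in pay.

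\subsection{Related Work}

The closest work is~\cite{BKLO}, from which we take the model and the benchmark. We know of no earlier improvement of its bound of $3$, and of no earlier lower bound for other mechanisms under budget augmentation. Elkind et al.~\cite{EGG} study simultaneous contests with equally shared prizes. They obtain a PoA of $2$ when players have output constraints but no costs, and an unbounded one when they have costs. Mavronicolas and Spirakis~\cite{MS} study the existence of equilibria in a single review contest.

Without costs, our game is a covering game. Gairing~\cite{G} found the optimal sharing rule for these games, with PoA tending to $e/(e-1)$; see also~\cite{PM}. Ramaswamy et al.~\cite{RPM} proved that his bound is tight for each non-increasing rule, and used a one-parameter family of rules to trade the Price of Anarchy against the Price of Stability. Our recursion~\eqref{eq:rec} is that family, and Lemma~\ref{lem:charge} is Gairing's charging argument with an error term. The weights $1/\ell!$ in our hard instances are the ones behind the optimality of his rule. What we add is the treatment of private costs, the dependence on the budget, and lower bounds for payments that are not sharing rules.

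Anagnostides et al.~\cite{A+} study payments that ignore private costs when there is one pooled budget, equal to that of the optimum. For monotone submodular values, binary participation and small costs, they show that the optimal deterministic PoA tends to $2$. For combinatorial actions, they show that deterministic rules lose a factor linear in the number of actions. Their setting differs from ours, which has a separate, augmented budget for each proposal. Their lower bound of $2$ obtains an equilibrium under one cost vector and evaluates it under another. We use the same principle, which goes back to Maskin's monotonicity condition~\cite{M}.

Finally, our analysis of the public lottery adapts the classical analysis of greedy matching in random order~\cite{KVV,GM} to agents with time limits.

\section{Preliminaries}

There is a set $V$ of $n$ agents and a set $P$ of $m$ proposals. Agent $i$ has a private cost $s_{ij}>0$ for reviewing proposal $j$, and we write $s_i(X)=\sum_{j\in X}s_{ij}$. She chooses a set $A_i\subseteq P$ that is \emph{feasible}, meaning $s_i(A_i)\le T$. She is \emph{idle} if $A_i=\emptyset$ and \emph{active} otherwise. The \emph{load} $n_j$ of proposal $j$ in a profile $A=(A_1,\ldots,A_n)$ is its number of reviewers. We scale costs, time and money so that $\beta=1$.

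A \emph{mechanism with budget $k$} specifies, for all $n$, $m$ and $T$, payments $p_{ij}(A)\ge0$ such that
\[
\sum_{i\in V}p_{ij}(A)\le k\quad\text{for all }j,\qquad\text{and}\qquad p_{ij}(A)=0\quad\text{if }j\notin A_i .
\]
The payments do not depend on the costs. The second condition says that budgets cannot be moved between proposals. The utility of agent $i$ is $\sum_{j\in A_i}(p_{ij}(A)-s_{ij})$. An \emph{equilibrium} is a profile of feasible sets in which no agent strictly gains by switching to another feasible set.

\subsection{The Objective and the Price of Anarchy}

The coverage $\Cov(A)$ is the number of proposals of positive load. The benchmark $\Opt$ is the largest coverage of a profile of feasible sets in which the reviews of each proposal cost at most $1$ in total. Duplicate reviews can be deleted, so $\Opt=\sum_i|O_i|$ for some pairwise disjoint feasible sets $O_i$ with $s_{ij}\le1$ for all $j\in O_i$. We keep this notation throughout.

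For a mechanism $\mech$ with budget $k$, let $\PoA_k(\mech,T)$ be the supremum of $\Opt/\Cov(A)$ over all instances with time limit $T$ and $\Opt>0$, and all their equilibria $A$. The ratio is infinite if $\Cov(A)=0$. Let $\PoA_k(\mech)=\sup_T\PoA_k(\mech,T)$.

If $k=1$, a lone agent with cost $1$ may stay idle under any mechanism, and the PoA is infinite. We therefore assume $k>1$, and write $L=\lceil k\rceil-1$ for the largest integer below $k$.

\subsection{Classes of Mechanisms}

A mechanism is \emph{stable} if every instance has an equilibrium. It is \emph{convergent} if, in every instance, every sequence of strictly improving unilateral moves is finite. Convergent mechanisms are stable, and they include all mechanisms that induce potential games~\cite{MoS}. A mechanism is \emph{symmetric} if renaming the agents and the proposals in a profile renames the payments accordingly.

A \emph{sharing rule} pays $w(n_j)$ to every reviewer of $j$, where $w(\ell)\ge0$ and $\ell\,w(\ell)\le k$ for all $\ell\ge1$. The function $w$ may depend on $k$ and $T$, but not on $n$ or $m$. The proportional mechanism is $w(\ell)=k/\ell$.

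\subsection{The Choice of Function $w(\cdot)$}

\begin{definition}
A sharing rule $w$ is \emph{$\chi$-balanced} if it is non-increasing, $w(1)=k$, and $\ell\,w(\ell)-w(\ell+1)\le\chi k$ for all $\ell\ge1$.
\end{definition}

Given reals $0<b\le a\le(e-1)b$, define, as in~\cite{RPM},
\begin{equation}\label{eq:rec}
g_{a,b}(1)=a,\qquad g_{a,b}(\ell+1)=\max\{0,\ \ell\,g_{a,b}(\ell)-b\}.
\end{equation}
By induction, with $S_0=0$,
\begin{equation}\label{eq:closed}
g_{a,b}(\ell)=(\ell-1)!\,\max\{0,\ a-bS_{\ell-1}\}.
\end{equation}

\begin{lemma}\label{lem:rule}
The function $\frac ka\,g_{a,b}$ is a $\frac ba$-balanced sharing rule.
\end{lemma}

\begin{proof}
Write $g=g_{a,b}$. For $\ell\ge2$, equation~\eqref{eq:closed} and $a\le(e-1)b$ give
\[
g(\ell)\le b\,(\ell-1)!\sum_{t\ge\ell}\frac1{t!}\le b\sum_{r\ge1}\ell^{-r}=\frac b{\ell-1}.
\]
Hence $\ell g(\ell)-b\le g(\ell)$ for all $\ell\ge1$, so $g$ is non-increasing. By~\eqref{eq:rec} we have $\ell g(\ell)-g(\ell+1)\le b$. Therefore $\ell g(\ell)\le b+g(2)=a$. Multiplying by $k/a$ gives all the required properties.
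\end{proof}

\section{Sharing Rules: Budget versus Coverage}\label{sec:sharing}

\subsection{Existence of Pure Nash Equilibria}

The potential argument of~\cite{R,BKLO} applies to any function $w$.

\begin{proposition}\label{prop:pot}
Every sharing rule is symmetric and convergent, and hence stable.
\end{proposition}

\begin{proof}
Symmetry is immediate. A unilateral move changes $\sum_j\sum_{\ell=1}^{n_j}w(\ell)-\sum_is_i(A_i)$ by exactly the change in the mover's utility, and there are finitely many profiles.
\end{proof}

\subsection{Coverage Approximation Guarantees}

Fix a sharing rule $w$ and a profile $A$. Let $W_i(X)$ be the total pay of agent $i$ if she reviews $X$ while the others play as in $A$. Our first lemma removes the costs from the equilibrium conditions.

\begin{lemma}\label{lem:cost}
Suppose that every nonzero value of $w$ exceeds $1$, and let $A$ be an equilibrium. If $W_i(O_i)>W_i(A_i)$ for some agent $i$, then
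\[
W_i(O_i)<W_i(A_i)+1\qquad\text{and}\qquad W_i(A_i)>T-1 .
\]
\end{lemma}

\begin{proof}
The function $W_i$ is additive and nonnegative, so some $j\in O_i\setminus A_i$ offers agent $i$ a positive reward. This reward exceeds $1\ge s_{ij}$. Adding $j$ to $A_i$ would be profitable, so it must be infeasible. Thus
\[
s_i(A_i)>T-s_{ij}\ge T-1\ge s_i(O_i)-1 .
\]
Switching to $O_i$ is not profitable, so $W_i(O_i)-W_i(A_i)\le s_i(O_i)-s_i(A_i)<1$. Becoming idle is not profitable either, so $W_i(A_i)\ge s_i(A_i)>T-1$.
\end{proof}

The second lemma turns a comparison of payments into a comparison of coverage.

\begin{lemma}\label{lem:charge}
Let $w$ be $\chi$-balanced and let $\delta\ge0$. If $W_i(O_i)\le(1+\delta)W_i(A_i)$ for every agent $i$, then $\Opt\le(1+\chi+\delta)\Cov(A)$.
\end{lemma}

\begin{proof}
Let $C$ be the set of proposals covered by $A$, and let $O=\bigcup_iO_i$. Since $w$ is non-increasing, proposal $j$ offers every agent at least $w(n_j+1)$. This equals $k$ for $j\notin C$ and is at most $k$ for $j\in C$. Hence
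\[
\sum_iW_i(O_i)\ge\sum_{j\in O}w(n_j+1)\ge k\cdot\Opt-\sum_{j\in C}\bigl(k-w(n_j+1)\bigr).
\]
We also have $\sum_iW_i(A_i)=\sum_{j\in C}n_jw(n_j)\le k|C|$. Combining these with the hypothesis,
\[
k\cdot\Opt\le\sum_{j\in C}\bigl(k+n_jw(n_j)-w(n_j+1)\bigr)+\delta k|C|\le(1+\chi+\delta)\,k|C| .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
For every $k>1$ there is a sharing rule $w$, independent of $T$, with $\PoA_k(w)\le U(k)$.
\end{theorem}

\begin{proof}
Let the integer $a<k$ attain the minimum in the definition of $U(k)$, and let $b=\lceil a/(e-1)\rceil$. Then $b\le a\le(e-1)b$, so $w=\frac ka\,g_{a,b}$ is $\frac ba$-balanced by Lemma~\ref{lem:rule}.

By~\eqref{eq:rec}, the function $g_{a,b}$ takes integer values. Every $W_i(X)$ is therefore an integer multiple of $k/a>1$, and the difference $W_i(O_i)-W_i(A_i)$ cannot lie in $(0,1)$. At an equilibrium, Lemma~\ref{lem:cost} then gives $W_i(O_i)\le W_i(A_i)$ for all $i$. Lemma~\ref{lem:charge} with $\delta=0$ yields the bound $1+b/a=U(k)$.
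\end{proof}

\begin{remark}
The pairs $(a,b)=(1,1),(3,2),(5,3),(12,7)$ give the rules in Table~\ref{tab}. The first pays a reviewer only if nobody else reviewed her proposal. Taking $a=L$ shows that $U(k)\le\frac e{e-1}+\frac1L$, so $U(k)$ tends to $\frac e{e-1}$.
\end{remark}

\subsection{Tightness for Budgets up to Seven}

A sharing rule has to decide how many reviewers per proposal are each paid more than $1$. If this number is small, expensive agents stay away from covered proposals, and so never push anyone towards uncovered ones. If it is large, crowded proposals pay well enough to keep agents away from uncovered ones. The next lemma quantifies both losses.

\begin{lemma}\label{lem:examples}
Let $w$ be a sharing rule, let $T\ge1$, and let $h\ge0$ be the least integer with $w(h+1)\le1$. If $h=0$, then $\PoA_k(w,T)=\infty$. Otherwise $h\le L$, and
\begin{enumerate}
\item[(i)] $\PoA_k(w,T)\ge\rho_h$;
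\item[(ii)] $\PoA_k(w,T)\ge1+h/k$;
\item[(iii)] $\PoA_k(w,T)\ge1+h/L$ if $T=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The integer $h$ exists because $w(\ell)\le k/\ell$. If $h=0$, a lone agent with cost $1$ for a lone proposal may stay idle. If $h\ge1$, then $h<h\,w(h)\le k$, so $h\le L$.

In the instances below, every cost that we do not specify exceeds $T$. For each proposal of load $h$ in the profile we describe, we add a \emph{reserve} agent, who has cost $1$ for it and is idle. She would be paid $w(h+1)\le1$, so staying idle is a best response.

\paragraph{Part (i).} Let $d=\lfloor T\rfloor$. For $\ell=0,\ldots,h$, create $x_\ell=h!/\ell!$ bundles of level $\ell$, each consisting of $d$ new proposals. Each bundle of level $\ell$ has $\ell$ agents of its own, who review all of it. For $\ell\ge1$ there are $\ell x_\ell=x_{\ell-1}$ agents at level $\ell$, and we give each of them a different bundle of level $\ell-1$ as her alternative. She has cost $1$ for every proposal in her two bundles.

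An agent of level $\ell$ has time for $d$ reviews, and each of her $2d$ options pays $w(\ell)>1$. The profile is therefore an equilibrium, and it covers levels $1,\ldots,h$. The optimum covers every level: the active agents take their alternatives and the reserve agents cover level $h$. The ratio is $(1+S_h)/S_h=\rho_h$.

\paragraph{Part (ii).} Let $h$ agents all review the same $x$ common proposals. Each of them also has $y=\lfloor x\,w(h)/w(1)\rfloor$ private proposals, which nobody reviews. Put $\lambda=T/(x\,w(h))$, with $x$ so large that $\lambda k\le1$. A common proposal costs these agents $\lambda w(h)$, and a private one costs its owner $\lambda w(1)\le1$.

Every option pays $1/\lambda>1$ times its cost, so any set that uses all the time $T$ is a best response. The common proposals form such a set, and the profile is an equilibrium of coverage $x$. The private proposals of an agent take time $y\lambda w(1)\le T$. With the reserve agents covering the common proposals, $\Opt=x+hy$. As $x\to\infty$, the ratio tends to $1+h\,w(h)/w(1)\ge1+h/k$.

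\paragraph{Part (iii).} Use the same structure with $x=L$ and $y=1$, but different costs. A private proposal costs $1$. A common one costs the $h$ agents $\epsilon$, where $0<\epsilon<\min\{1/L,\,w(h)-1\}$. Since $T=1$, the private proposal cannot be combined with any other. Each common proposal is profitable, and together they give utility
\[
L\,(w(h)-\epsilon)>L\ge k-1\ge w(1)-1 .
\]
So the profile is an equilibrium of coverage $L$, while $\Opt=L+h$.
\end{proof}

\begin{theorem}\label{thm:seven}
For $1<k\le7$, the least $\PoA_k$ of a sharing rule is $U(k)$. It equals $2$ on $(1,3]$, $\frac53$ on $(3,5]$, and $\frac85$ on $(5,7]$.
\end{theorem}

\begin{proof}
For $a=1,\ldots,6$, the values of $\lceil a/(e-1)\rceil/a$ are $1,1,\frac23,\frac34,\frac35,\frac23$. This gives the stated values of $U$, which Theorem~\ref{thm:upper} attains. For the lower bound take $T=1$. By Lemma~\ref{lem:examples}, the PoA is at least $\max\{\rho_h,1+h/L\}$ for some $1\le h\le L$.
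\begin{itemize}
\item If $L\le2$, then either $h=1$ and $\rho_h=2$, or $h/L=1$.
\item If $L\le4$, then either $h\le2$ and $\rho_h\ge\frac53$, or $1+h/L\ge\frac74$.
\item If $L\le6$, then either $h\le3$ and $\rho_h\ge\frac85$, or $1+h/L\ge\frac53$.\qedhere
\end{itemize}
\end{proof}

\subsection{The Case of Long Reviewing Periods}

When $T$ is large, the error term in Lemma~\ref{lem:cost} is a small fraction of the agent's pay. Integrality is then unnecessary, and we obtain the whole trade-off curve.

\begin{theorem}\label{thm:long}
For all $k>1$ and $T>1$, the infimum over sharing rules satisfies
\[
\sigma(k)\ \le\ \inf_w\PoA_k(w,T)\ \le\ \sigma(k)+\frac1{T-1}.
\]
\end{theorem}

\begin{proof}
The lower bound follows from parts (i) and (ii) of Lemma~\ref{lem:examples}.

For the upper bound, fix an integer $1\le h<k$ and a real $b$ with $h<b\le k$ and $b\ge k/S_h$. As $S_h<e-1$, Lemma~\ref{lem:rule} shows that $g=g_{k,b}$ is a $\frac bk$-balanced sharing rule. By~\eqref{eq:closed}, $g(\ell)=0$ for $\ell>h$. We raise its small values, defining
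\[
w(\ell)=\begin{cases}\max\{g(\ell),\,b/h\},&\text{if }\ell\le h,\\ 0,&\text{if }\ell>h.\end{cases}
\]
Then $w\ge g$, the function $w$ is non-increasing, $w(1)=k$, and $\ell\,w(\ell)\le k$. Every nonzero value of $w$ is at least $b/h>1$. If $w(\ell)=g(\ell)$, then $\ell w(\ell)-w(\ell+1)\le\ell g(\ell)-g(\ell+1)\le b$. Otherwise $\ell\le h$ and $\ell w(\ell)=\ell b/h\le b$. So $w$ is $\frac bk$-balanced.

By Lemma~\ref{lem:cost}, every equilibrium satisfies $W_i(O_i)\le(1+\frac1{T-1})W_i(A_i)$ for all $i$. Lemma~\ref{lem:charge} gives $\PoA_k(w,T)\le1+\frac bk+\frac1{T-1}$. The infimum of $b/k$ over the permitted $b$ is $\max\{1/S_h,\,h/k\}$. Minimizing over $h$ completes the proof.
\end{proof}

\begin{remark}
The curve $\sigma$ alternates between flat and decreasing pieces. It equals $2$ on $(1,2]$, then $1+2/k$ on $[2,3]$, then $5/3$ on $[3,9/2]$, then $1+3/k$ on $[9/2,5]$, and then $8/5$ on $[5,20/3]$. For large $k$ we have $\rho_L\le\sigma(k)\le\rho_{\lfloor k/(e-1)\rfloor}$, so $\sigma(k)-\frac e{e-1}=\exp(-\Theta(k\log k))$. The time limit does matter: at $k=5/2$ the best sharing rule has PoA $2$ for $T=1$, but approaches $9/5$ as $T\to\infty$.
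\end{remark}

\section{General Mechanisms: The Limits of Coverage}\label{sec:general}

A general mechanism can recognize the profiles of Lemma~\ref{lem:examples} and make them unstable. We therefore let the mechanism supply an equilibrium of its own. We then change the costs so that this profile remains an equilibrium while the optimum grows.

\subsection{Changing the Costs at an Equilibrium}

Fix a mechanism, a time limit $T\in(1,2)$, and $n$ and $m$. A profile is \emph{simple} if every agent writes at most one review. A simple profile is \emph{well paid} if every active agent receives more than $1$. By the budget constraint, all loads in a well paid profile are at most $L$.

Given a simple profile $A$, the \emph{offer} of $j$ to $i$ is $p_{ij}(\{j\},A_{-i})$. The pair $(i,j)$ is \emph{harmless} if $i$ is active and the offer is at most her current pay, or if $i$ is idle and the offer is at most $1$. In particular, an agent and the proposal she reviews form a harmless pair.

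\begin{lemma}\label{lem:complete}
Let $A$ be simple and well paid, and let $M\subseteq V\times P$ be a matching of harmless pairs. Then there are costs for which $A$ is an equilibrium and $\Opt\ge|M|$.
\end{lemma}

\begin{proof}
Set $s_{ij}=T/2$ if $j\in A_i$, and $s_{ij}=1$ if $(i,j)\in M$ and $j\notin A_i$. Let all other costs be arbitrary numbers larger than $T$. Since $T/2+1>T$, nobody can write two reviews. An active agent has positive utility, and her alternative, if she has one, costs more and pays no more. An idle agent is offered at most her cost. So $A$ is an equilibrium. Every pair in $M$ has cost at most $1<T$, so $\Opt\ge|M|$.
\end{proof}

To find such profiles we use auxiliary instances. The payments take finitely many values, so we can fix $c\in(1,T]$ such that no payment lies in $(1,c]$. For a bipartite graph $G\subseteq V\times P$, let $I(G)$ be the instance with cost $c$ on the edges of $G$ and cost $2$ elsewhere. Each agent either reviews one of her neighbors or is idle. A payment of at least $c$ exceeds $1$, and an offer of at most $c$ is at most $1$. The equilibrium conditions therefore give the following.

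\begin{lemma}\label{lem:aux}
Every equilibrium of $I(G)$ is simple and well paid, and every edge of $G$ is harmless at it.
\end{lemma}

\subsection{A Lower Bound for All Stable Mechanisms}

\begin{theorem}\label{thm:all}
Let $\mech$ be a stable mechanism with budget $k$, and let $T\in(1,2)$. Then $\PoA_k(\mech,T)\ge3/2$, and $\PoA_k(\mech,T)\ge2$ if $k\le2$. Both bounds are witnessed by instances with arbitrarily large $\Opt$.
\end{theorem}

\begin{proof}
Let $d=1$ if $k\le2$, and $d=2$ otherwise. We prove the bound $1+1/d$. Fix any $N\ge1$, and take $n=(d+1)N$ agents in $N$ groups of size $d+1$. Each group has $d$ blocks of proposals of its own, and each block contains $Q=n(d+1)^n+1$ proposals.

\paragraph{Step 1: Selecting one proposal per block.} A \emph{selection} $z$ picks a proposal $z_B$ from every block $B$. A \emph{pattern} $\tau$ assigns to each agent either a block of her group or nothing, so there are $(d+1)^n$ patterns. Let $A(\tau,z)$ be the simple profile in which the agents assigned to $B$ review $z_B$.

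Suppose that $i$ is the only agent whom $\tau$ assigns to $B$. Call $z$ \emph{bad} for $(\tau,i)$ if her pay in $A(\tau,z)$ is strictly smaller than her pay in $A(\tau,z')$ for every $z'\ne z$ that agrees with $z$ outside $B$. Once the other coordinates are fixed, at most one value of $z_B$ is bad. So at most a $1/Q$ fraction of the selections is bad for $(\tau,i)$. There are fewer than $Q$ pairs $(\tau,i)$, so some selection is bad for none of them. Fix such a $z$.

When $i$ is alone in $B$, changing $z_B$ is the same as a unilateral move of $i$ within $B$. We conclude that
\begin{quote}
$(*)$ in every profile $A(\tau,z)$, a sole reviewer of $z_B$ forms a harmless pair with some proposal of $B\setminus\{z_B\}$.
\end{quote}

\paragraph{Step 2: Building the matching.} Let $G$ join every agent to the $d$ selected proposals of her group. Since $\mech$ is stable, $I(G)$ has an equilibrium $A$, and $A=A(\tau,z)$ for some pattern $\tau$. By Lemma~\ref{lem:aux}, $A$ is well paid and all edges of $G$ are harmless. We build a matching $M$ of harmless pairs, one group at a time.
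\begin{itemize}
\item Suppose that $A$ covers at most $d-1$ proposals of the group. Match $d$ of its agents to its $d$ selected proposals, and note that $d\ge(1+1/d)(d-1)$.
\item Suppose that $A$ covers all $d$ selected proposals. Then one of them has a sole reviewer. For $d=1$, this is because two payments larger than $1$ would exceed $k\le2$. For $d=2$, it is because the group has only three agents. Match this reviewer to the proposal given by $(*)$, and match the other $d$ agents to the selected proposals. This gives $d+1=(1+1/d)\,d$ pairs.
\end{itemize}
Thus $|M|\ge(1+1/d)\Cov(A)$ and $|M|\ge N$. Lemma~\ref{lem:complete} completes the proof.
\end{proof}

Together with Proposition~\ref{prop:pot} and Theorem~\ref{thm:upper}, this settles the question of~\cite{BKLO} for coverage at the budget considered there.

\begin{corollary}
For every $k\in(1,2]$, the least $\PoA_k$ of a stable deterministic mechanism is exactly $2$.
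\end{corollary}

\begin{remark}
The instances have $\Opt\ge n/3$, so allowing an additive loss of $o(n)$ does not lower the bounds. Their number of proposals is exponential in $n$.
\end{remark}

\subsection{Symmetric and Convergent Mechanisms}

\begin{theorem}\label{thm:sym}
Let $\mech$ be a mechanism with budget $k$ that is either stable and symmetric, or convergent. For every $T\in(1,2)$,
\[
\PoA_k(\mech,T)\ \ge\ \rho_{\lceil k\rceil-1}\ >\ \frac e{e-1}.
\]
The bound is witnessed by arbitrarily large instances with $\Opt=m=n/2$.
\end{theorem}

\begin{proof}
Let $N$ be a positive multiple of $L!$. For $0\le\ell\le L$, put $x_\ell=N/\ell!$ and $Y_\ell=x_\ell+\dots+x_L$, and put $Y_{L+1}=0$. Take $m=Y_0=N(1+S_L)$ and $n=2m$. Since $\ell x_\ell=x_{\ell-1}$,
\begin{equation}\label{eq:count}
\sum_{\ell=1}^LY_\ell=\sum_{\ell=1}^L\ell x_\ell=m-x_L .
\end{equation}
For a given profile, let $y_\ell$ be the number of proposals of load at least $\ell$. We claim that there are a simple, well paid profile $A$ and an index $h\in\{0,\ldots,L\}$ such that:
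\begin{enumerate}
\item[(a)] $y_\ell\le Y_\ell$ for $0\le\ell\le L+1$, with equality for $\ell\le h$;
\item[(b)] $(i,j)$ is harmless whenever $i$ reviews a proposal of some load $\ell$ and $j$ has load $\ell-1$;
\item[(c)] $(i,j)$ is harmless whenever $i$ is idle and $j$ has load $h$.
\end{enumerate}

\paragraph{Case 1: $\mech$ is stable and symmetric.} Choose a graph $G$ in which every agent has degree at most $1$, exactly $x_\ell$ proposals have degree $\ell$ for each $\ell<L$, and the remaining $x_L$ proposals have degree $L+1$. By~\eqref{eq:count}, this uses $m\le n$ agents. Let $A$ be an equilibrium of $I(G)$. It is well paid by Lemma~\ref{lem:aux}, so its loads are at most $L$. Hence some proposal has load below its degree. Among these, let $j^*$ have the least load, and call this load $h$.

For $\ell\le L$, exactly $Y_\ell$ proposals have degree at least $\ell$, so $y_\ell\le Y_\ell$. If $\ell\le h$, each of them has load at least $\ell$, because its load either equals its degree or is at least $h$. Also $y_{L+1}=0$. This proves (a).

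For (b), let $i$ review $j_0$. Exchange the names of $j_0$ and $j$, and exchange the other $\ell-1$ reviewers of $j_0$ with the $\ell-1$ reviewers of $j$. This turns $A$ into the profile in which $i$ has moved to $j$. By symmetry, the offer of $j$ equals her current pay.

For (c), note that $j^*$ has an idle neighbor $i^*$, and that $(i^*,j^*)$ is harmless by Lemma~\ref{lem:aux}. Exchange $i$ with $i^*$, exchange $j$ with $j^*$, and exchange the reviewers of these two proposals. This leaves $A$ unchanged, so the offer of $j$ to $i$ equals the offer of $j^*$ to $i^*$.

\paragraph{Case 2: $\mech$ is convergent.} Let $G=V\times P$, and let $R$ be the set of simple profiles with $y_\ell\le Y_\ell$ for $1\le\ell\le L$. In $I(G)$, start with all agents idle, and make strictly improving moves that stay in $R$ for as long as possible. By convergence, this ends at some $A\in R$.

Withdrawing a review keeps the profile in $R$, so every active agent is paid at least $c$. Thus $A$ is well paid and $y_{L+1}=0$. Let $h\le L$ be the largest index such that $y_\ell=Y_\ell$ for all $\ell\le h$. It exists because $y_0=m=Y_0$, and it satisfies (a).

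A move of the kind described in (b) exchanges two loads. It stays in $R$, so it is not improving, which proves (b). An idle agent who joins a proposal of load $h$ raises $y_{h+1}$ by one and changes no other $y_\ell$. Either $h=L$ or $y_{h+1}<Y_{h+1}$, so this move also stays in $R$. Her offer is therefore at most $c$, and hence at most $1$. This proves (c).

\paragraph{Building the matching.} By (a), exactly $x_\ell$ proposals have load $\ell$ for each $\ell<h$, and at least $x_h$ have load $h$. We match all proposals using harmless pairs.
\begin{itemize}
\item For $\ell<h$, at least $(\ell+1)x_{\ell+1}=x_\ell$ agents review proposals of load $\ell+1$. Match the proposals of load $\ell$ to distinct such agents, using (b).
\item By (a) and~\eqref{eq:count}, there are $\sum_{\ell\ge1}y_\ell\le m$ active agents, and so at least $m$ idle ones. Match the proposals of load $h$ to distinct idle agents, using (c).
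\item Match every proposal of load above $h$ to one of its own reviewers.
\end{itemize}
No agent is used twice. By Lemma~\ref{lem:complete}, $A$ is an equilibrium of an instance with $\Opt=m=N(1+S_L)$, whereas $\Cov(A)=y_1\le Y_1=NS_L$.
\end{proof}

By Theorems~\ref{thm:upper} and~\ref{thm:sym}, the optimal PoA in each of these two classes tends to $e/(e-1)$ as $k\to\infty$, and no finite budget attains the limit.

\section{A Public Lottery: Coverage without a Large Budget}\label{sec:lottery}

Randomness drawn after the reviews are submitted does not evade our lower bounds, since risk-neutral agents respond only to expected payments. Randomness announced in advance does. The \emph{lottery mechanism} publishes a uniformly random order of the agents, and each proposal pays $k$ to whichever of its reviewers comes first in that order.

Call an instance \emph{generic} if the costs of each agent are pairwise distinct and different from $k$. The instance in Lemma~\ref{lem:complete} can be chosen generic, so Theorems~\ref{thm:all} and~\ref{thm:sym} are witnessed by generic instances.

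\begin{proposition}
Let $k>1$. On a generic instance, the lottery mechanism has a unique equilibrium $A$ for every order, and $\E[\Cov(A)]\ge(1-1/e)\,\Opt$.
\end{proposition}

\begin{proof}
For $X\subseteq P$, sort the proposals $j\in X$ with $s_{ij}<k$ by increasing cost, and let $C_i(X)$ be the longest feasible prefix. Suppose that $X$ is the set of proposals not reviewed by the predecessors of $i$. Any review outside $X$, or of cost above $k$, makes a loss. Among sets of a given size made of the remaining proposals, the prefix is the unique cheapest one, and longer prefixes give higher utility. So $C_i(X)$ is the unique best response of $i$, whatever her successors do. Induction along the order gives a unique equilibrium.

We need two properties of $C_i$. First, $|C_i(X)|\ge|O_i\cap X|$, because $O_i\cap X$ is feasible and all its costs are below $k$. Second, if $X\subseteq X'$, then $C_i(X')\cap X\subseteq C_i(X)$, because removing proposals leaves more time for the others. Equivalently,
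\begin{equation}\label{eq:mono}
X\setminus C_i(X)\subseteq X'\setminus C_i(X').
\end{equation}

Generate the order from independent uniform times $t_i\in[0,1]$. Let $F(t)$ be the set of proposals left uncovered by the agents with times below $t$. Let $F_{-i}(t)$ be the same set when agent $i$ is deleted from the instance. Induction with~\eqref{eq:mono} gives $F(t)\subseteq F_{-i}(t)$. Agent $i$ reviews $C_i(F_{-i}(t_i))$, and $t_i$ is independent of the process $F_{-i}$. So $\varphi(t)=\E|P\setminus F(t)|$ satisfies
\[
\varphi(t)=\sum_i\int_0^t\E\,|C_i(F_{-i}(u))|\,du .
\]
The integrands are polynomials in $u$. Differentiating,
\[
\varphi'(t)\ge\sum_i\E\,|O_i\cap F_{-i}(t)|\ge\sum_i\E\,|O_i\cap F(t)|\ge\Opt-\varphi(t).
\]
Since $\varphi(0)=0$, we obtain $\varphi(1)\ge(1-1/e)\,\Opt$.
\end{proof}

\section{Conclusion and Future Directions}

With twice the optimum's budget, the best worst-case coverage guarantee of a stable deterministic mechanism is one half, and any budget factor above one already achieves it. For $k>2$ our bounds do not always meet. We do not know the optimal sharing rule for short reviewing periods when $k>7$, or whether some symmetric or convergent mechanism attains $\rho_{\lceil k\rceil-1}$. For stable mechanisms with no further restriction, the optimal PoA as $k\to\infty$ lies between $3/2$ and $e/(e-1)$. By Theorem~\ref{thm:sym}, going below $e/(e-1)$ would require a mechanism that is asymmetric and allows improvement cycles.

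Our guarantees also rely on equilibria being pure. Expected rewards under mixed strategies need not be multiples of a common unit, so the trade-off for mixed equilibria calls for a different argument.

\end{document}
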